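# The Cubic Barrier for Shapley Estimation from Local Reports in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Under secure aggregation, contribution scores are often built from numbers that each client computes from its own update and the released aggregate. Recent work shows that two such numbers, the standalone gain and the removal loss, estimate the Shapley value within $O(n^2\varepsilon^3)$ for $n$ updates of size $\varepsilon$. It also constructs one utility on which these two numbers cannot beat the order $\varepsilon^3$.

We prove the cubic lower bound for every smooth utility with nonzero third derivative and every continuous choice of reports, up to a threshold length. The threshold depends on an effective dimension $\rho$, generically the number of model parameters. It lies between $\rho-\lfloor\rho/(n-2)\rfloor$ and $\rho-\lfloor\rho/n\rfloor$ numbers per client, so it equals $\rho$ once $n\ge\rho+3$. Below the threshold, the optimal error has order $n\varepsilon^3$ for large $n$. One number per client attains it, with an asymptotically optimal worst-case constant and intervals $n-2$ times narrower than before.

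For the original two measurements, we classify the analytic utilities on which Shapley is identified, and we extend the sharp intervals for positive games from order three to every order.

## 1 Introduction

Members of a federated learning (FL) consortium want credit for their updates without disclosing them. The usual measure of credit is the Shapley value (Shapley, 1953), which depends on the utility of every partial sum of updates. Secure aggregation releases only the full sum (Bonawitz et al., 2017). Practical scores therefore ask each client to evaluate a few models that it can form itself (Jaramillo Velez et al., 2026).

Anonymous (2026), cited below as [A26], analyzes the standard choice, in which a client reports its standalone gain and its removal loss. The average of the two has cubic error in the update size. That order is shown to be optimal for these reports, on one polynomial utility built for the purpose. A consortium, however, has its own utility and is free to request other reports. *For a given utility, how accurate can any local reports be, and how long must they be to beat cubic error?*

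The obstacle is a single term. At third order, the Shapley value of a client couples its update to the squares of the other updates. Short reports always let some clients change their updates unnoticed. The remaining clients can then be placed in opposite pairs, which cancel in the aggregate but make the hidden change visible in Shapley.

**Our contribution.** We strengthen the approximation and identification theorems of [A26] as follows.

- Our main result extends the cubic lower bound [A26, Thm. 8] to every utility with nonzero third derivative and every continuous policy below a threshold length. It also gives the dependence on $n$ and locates the threshold (Thm. 7).
- With one report per client and the same assumptions, we shrink the certified radius of [A26, Thm. 7] from $(n-1)(n-2)L\varepsilon^3/12$ to $(n-1)L\varepsilon^3/12$. The constant $1/12$ is optimal (Thm. 5, Prop. 8).
- For the original reports, we determine which analytic utilities allow exact recovery and which smooth utilities have cubic error. We also find the leading error constant (Thms. 3 and 9).
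- We remove the restriction to three-client interactions from the identified set of [A26, Thm. 6], keeping closed-form sharp intervals (Thm. 4).

## 2 Related work

**Contribution scoring from few evaluations.** The closest work is [A26]. We adopt its fixed-update game, its public information, and its method of exhibiting two indistinguishable update profiles. It explicitly leaves open whether its lower bound applies to a prescribed architecture. Uribarri & Matakos (2026) determine, to leading order, how many coalition evaluations exact Shapley values need at each interaction order. Their higher-order rules use coalitions that no single client can form, and their lower bounds concern black-box games rather than a known utility.

**Diagonal approximations.** Replacing a random coalition by its mean is a classical idea (Owen, 1972; Aumann & Shapley, 1974), used recently for data valuation in SCALE (2026). Our one-report score is of this kind, and we bound its error by Lindeberg's replacement method. Its two-evaluation variant uses Gauss nodes and the odd part of the utility, which appear in other Shapley settings in Mohammadi et al. (2026) and Fumagalli et al. (2026). What we add is optimality among all short local reports.

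**Continuous messages.** Counting real-valued messages in distributed computation goes back at least to Abelson (1980). We take the use of the Borsuk–Ulam theorem against continuous measurements from the theory of nonlinear widths (DeVore et al., 1989).

**Positive games.** Černý et al. (2024) study positive extensions of incomplete games. Our Thm. 4 extends the incidence argument of [A26]. It also draws on ideas used for sums of Bernoulli variables with given marginals: compact linear programs (Padmanabhan et al., 2021) and convex-order extremes (Fontana & Semeraro, 2022).

## 3 Preliminaries and problem setup

**Round and game.** There are $n\ge4$ clients, forming the set $N$. Client $i$ holds $z_i\in\mathbb R^d$, its update multiplied by its positive public weight. Write $z_S=\sum_{i\in S}z_i$ and $Z=z_N$. We move the checkpoint to the origin and normalize the utility by $F(0)=0$.

The profile $z$ induces the game $v(S)=F(z_S)$. Its *dividends* are defined by $v(S)=\sum_{S'\subseteq S}d_v(S')$, and its Shapley value is $\phi_i=\sum_{S\ni i}d_v(S)/|S|$. We fix a norm on $\mathbb R^d$, use the induced operator norms, and let $B_\varepsilon$ be the closed ball of radius $\varepsilon$.

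**Local reports.** The utility $F$ and the aggregate $Z$ are public.

**Definition 1.** A *policy of length $p$* has each client $i$ report $M_i(z_i;Z)\in\mathbb R^p$, where $M_i(\cdot\,;Z)$ is continuous on $B_\varepsilon$. The maps may depend arbitrarily on $F$, $Z$, $n$ and $\varepsilon$. Two profiles in $B_\varepsilon^n$ are *compatible* if their aggregates and all their reports agree.

The *risk* of a policy is $R=\inf_{\widehat\phi}\sup_{z\in B_\varepsilon^n}\mathbb E\|\widehat\phi-\phi(z)\|_\infty$. The estimator $\widehat\phi$ sees the public information and the reports, and it may be randomized. We have

$$R=\tfrac12\sup\{\|\phi(z)-\phi(z')\|_\infty: z,z'\text{ compatible}\}.\tag{1}$$

The triangle inequality gives "$\ge$", and estimating each coordinate by the center of its compatible range gives "$\le$". Let $R_p(\varepsilon)$ be the infimum of the risk over policies of length $p$.

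**Endpoint observation.** The policy of [A26] reports $s_i=v(\{i\})$ and $m_i=V-v(N\setminus\{i\})$, where $V=v(N)$. We write $R_{\rm end}(\varepsilon)$ for its risk and $\Psi_i=(s_i+m_i)/2$ for the *midpoint*.

**Third-order expansions.** Utilities are $C^3$ near $0$, with $g=DF(0)$, $A=D^2F(0)$ and $T=D^3F(0)$. Limits $\varepsilon\to0$ are taken with $F$ and $n$ fixed. Uniformly on $B_\varepsilon^n$,

$$\phi_i=\Psi_i-\frac16\sum_{j<k;\ j,k\ne i}T[z_i,z_j,z_k]+o(\varepsilon^3),\tag{2}$$

$$\phi_i=g[z_i]+\tfrac12A[z_i,Z]+\tfrac16T[z_i,Z,Z]-\tfrac1{12}T[z_i,z_i,Z]+\tfrac1{12}\sum_{j\in N}T[z_i,z_j,z_j]+o(\varepsilon^3).\tag{3}$$

Expansion (2) is from [A26], and App. B.1 derives both. Finally, put

$$K=\{u:T[u,\cdot,\cdot]=0\},\qquad |u|_T=\max_{\|y\|\le1}|T[u,y,y]|.$$

By polarization, the seminorm $|\cdot|_T$ vanishes exactly on $K$.

## 4 Identification from the endpoint observation

We first fix the utility and ask whether the endpoint observation determines Shapley (Sec. 4.1). We then set the utility aside and describe what positivity alone determines (Sec. 4.2). The proofs are in App. A.

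### 4.1 Utilities for which Shapley is identified

Suppose two updates $x,x'$ have equal utility and all the others sum to zero. Then the scorer cannot tell which of two clients holds $x$. This gives a bound for every utility.

**Lemma 2.** *If $x,x',y\in B_\varepsilon$ and $F(x)=F(x')$, then*

$$R_{\rm end}(\varepsilon)\ge\tfrac1{12}\,\big|F(x+y)+F(x-y)-F(x'+y)-F(x'-y)\big|.$$

Exact recovery therefore forces every even-order derivative of $F$ to be constant on the level sets of $F$. Few utilities have this property.

**Theorem 3.** *Let $F$ be real analytic near $0$. Then $R_{\rm end}(\varepsilon)=0$ for some $\varepsilon>0$ if and only if, near $0$, one of the following holds:*

1. *$F$ is a polynomial of degree at most two;*
2. *$F(x)=f(w[x])$ for a linear form $w$ and a function $f$ that is strictly monotone or even.*

So the failure of identification, shown for one utility in [A26, Prop. 5], occurs for every analytic utility outside these two families.

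### 4.2 Shapley intervals for positive games of every order

A game is *positive* if its dividends are nonnegative. It is *$k$-additive* if they vanish on coalitions of more than $k$ clients, so $k=n$ is no restriction. Given an observation $(V,s,m)$, set $J=V-\sum_is_i$ and $r_i=m_i-s_i$.

Fix a client $i$. For $j\ne i$, let $\ell_j=\max\{0,r_i+r_j-J\}$ and $u_j=\min\{r_i,r_j\}$. With all sums over $j\ne i$, define

$$Y^-=\max\Big\{r_i,\ \sum\ell_j,\ \sum r_j-k(J-r_i)\Big\},$$

$$Y^+=\min\Big\{(k-1)r_i,\ \sum u_j,\ \sum r_j-2(J-r_i)\Big\}.$$

For a feasible observation, choose $\tau$ so that the numbers $y_j^*=\min\{u_j,\max\{\ell_j,\tau\}\}$ sum to $Y^-$. Let $G$ be the least concave function on $[0,k-1]$ such that $G(1)\ge r_i$, $G(k-1)\ge Y^-$, and $G(h)$ is at least the sum of the $h$ largest $y_j^*$ for $h=0,\dots,k-1$. Let $\chi$ interpolate $1/(1+x)$ linearly between nonnegative integers.

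**Theorem 4.** *Let $3\le k\le n$. The observation comes from a positive $k$-additive game if and only if $s_j\ge0$ and $0\le r_j\le J$ for all $j$, and $2J\le\sum_{j\in N}r_j\le kJ$. In that case:*

*(a) The Shapley vectors of such games are exactly those of the form $\phi_j=s_j+\sum_{h=2}^kt_{jh}/h$, where*

$$0\le t_{jh}\le H_h,\qquad\sum_jt_{jh}=hH_h,\qquad\sum_ht_{jh}=r_j,\qquad\sum_hH_h=J.$$

*(b) If $r_i=0$, then $\phi_i=s_i$. Otherwise the exact range of $\phi_i$ is*

$$s_i+r_i\,\chi(Y^+/r_i)\ \le\ \phi_i\ \le\ m_i-\sum_{h=1}^{k-1}\frac{G(h)-G(h-1)}{h(h+1)}.$$

By (a), a linear program with $O(nk)$ variables decides whether one client outranks another in all these games.

**Example.** Take $n=4$, $s_i=1$, $m_i=7$ and $V=12$. For $k=3$ the interval is the single point $3$. For $k=4$ we get $Y^-=12$, $Y^+=14$ and $(G(1),G(2),G(3))=(6,9,12)$, so the interval is $[17/6,\,13/4]$.

## 5 Approximating Shapley from local reports

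We give a one-number policy (Sec. 5.1), prove that it is optimal up to a threshold length (Sec. 5.2), and compare it with the endpoint policy (Sec. 5.3). The proofs are in App. B.

### 5.1 Narrower certified intervals from one report

Client $i$ knows $Z-z_i$, so it can compute

$$\Pi_i=\int_0^1\Big(F\big(t(Z-z_i)+z_i\big)-F\big(t(Z-z_i)\big)\Big)\,dt.$$

**Theorem 5.** *Suppose $F$ is $C^3$ near the convex hull of the points $z_S$, with $\|D^3F\|\le L$ on that hull. If $\|z_j\|\le a_j$ for all $j$, then*

$$|\Pi_i-\phi_i|\le\frac L{12}\,a_i\sum_{j\ne i}a_j^2.$$

The midpoint radius in [A26, Thm. 7] is $\frac L6a_i\sum_{j<k;\,j,k\ne i}a_ja_k$, which is $n-2$ times larger when the $a_j$ are equal. Under uniform averaging of updates clipped at $b$, we have $a_j=b/n$. The midpoint radii then sum to nearly $Lb^3/12$ for large $n$, whereas ours sum to less than $Lb^3/(12n)$.

At leading order, this gain needs only two private evaluations. Let $O(x)=\frac12\big(F(Z/2+x)-F(Z/2-x)\big)$, so that $\Psi_i=O(Z/2)-O(Z/2-z_i)$. We shrink the evaluation points toward $Z/2$.

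**Proposition 6.** *Let $\Gamma_i=\sqrt3\,\Big(O\big(\tfrac{Z/2}{\sqrt3}\big)-O\big(\tfrac{Z/2-z_i}{\sqrt3}\big)\Big)$, whose first term is public. On $B_\varepsilon^n$,*

$$|\Gamma_i-\phi_i|\le\frac{n-2/3}{12}\,\|T\|\,\varepsilon^3+o(\varepsilon^3).$$

### 5.2 Optimality for every utility and every policy

Assume $T\ne0$ and let $\rho_0=d-\dim K$. The *effective dimension* of $F$ is

$$\rho=\begin{cases}\rho_0+1&\text{if }g[u]\ne0\text{ for some }u\in K,\\ \rho_0+1&\text{if }g=0\text{ and }A[u,\cdot]\ne0\text{ for some }u\in K,\\ \rho_0&\text{otherwise.}\end{cases}$$

A generic $T$ has $K=\{0\}$, and then $\rho=d$.

**Theorem 7 (Main theorem).** *Let $F$ be $C^3$ near $0$ with $T\ne0$. There is a constant $c>0$, depending only on $F$ and the norm, such that the following hold for all $n\ge4$ and $p\ge1$.*

*(a) If $p<\rho-\lfloor\rho/(n-2)\rfloor$, then $q=\lfloor\rho/(\rho-p)\rfloor+1$ is at most $n-2$, and for all sufficiently small $\varepsilon$,*

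$$c\Big\lfloor\frac{n-q}2\Big\rfloor\varepsilon^3\ \le\ R_p(\varepsilon)\ \le\ \Big(\frac{n-1}{12}\|T\|+o(1)\Big)\varepsilon^3.$$

*(b) If $p\ge\rho-\lfloor\rho/n\rfloor$, then $R_p(\varepsilon)=o(\varepsilon^3)$, and linear reports suffice.*

*In particular, for $n\ge\rho+3$, cubic error can be beaten if and only if $p\ge\rho$.*

When $p<\rho/2$, part (a) applies with $q=2$ for every $n\ge4$. Reporting almost half as many numbers as the effective dimension thus gives the same order $n\varepsilon^3$ as reporting one. In the worst case over utilities, it does not even improve the constant.

**Proposition 8.** *In the Euclidean norm with $d\ge2$, let $F(x)=\frac L6(4x_1^3-3x_1\|x\|^2)$ with $L>0$. Then $\|D^3F\|\equiv L$ and $\rho=d$. For $p$ and $q$ as in Theorem 7(a) and every $\varepsilon>0$,*

$$\frac{n-q-1}{12}L\varepsilon^3\le R_p(\varepsilon)\le\frac{n-1}{12}L\varepsilon^3.$$

### 5.3 The error of the endpoint observation

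For the endpoint policy we can treat all utilities, including those of small effective dimension, and find the leading constant.

**Theorem 9.** *Let $F$ be $C^3$ near $0$.*

*(a) Call $F$ exceptional if $T=0$, or if there is a linear form $w$ such that $T$ is a multiple of $w^{\otimes3}$ and the first nonzero Taylor term of $F$ is a multiple of $w$ or $w^3$. Then $R_{\rm end}(\varepsilon)=o(\varepsilon^3)$ if $F$ is exceptional, and $R_{\rm end}(\varepsilon)=\Theta(\varepsilon^3)$ otherwise.*

*(b) Suppose $g\ne0$ and $A$ is nonsingular. Let*

$$\kappa=\max\{|T[u,y,y]|:\ \|u\|,\|y\|\le1,\ g[u]=A[u,y]=0\}.$$

*There is a sequence $\alpha_n\to0$ such that*

$$\frac{(n-2)(n-3)}{12}\kappa\le\liminf_{\varepsilon\to0}\frac{R_{\rm end}(\varepsilon)}{\varepsilon^3}\le\limsup_{\varepsilon\to0}\frac{R_{\rm end}(\varepsilon)}{\varepsilon^3}\le\frac{n^2}{12}(\kappa+\alpha_n).$$

Whenever $\kappa>0$, every estimator based on the endpoints loses a factor of order $n$ against $\Pi$ and $\Gamma$. Adding $x_2-\|x\|^2/2$ to the utility of Prop. 8 gives $\kappa=L$, attained at $u=e_1$, $y=e_2$. The midpoint radius is therefore asymptotically the best that the endpoints allow, and the gain in Thm. 5 requires changing the reports.

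## 6 Consequences for logistic regression

The certificate experiments of [A26] use multinomial logistic regression. For this model the effective dimension can be computed.

**Corollary 10.** *Consider multinomial logistic regression with $C\ge3$ classes and $d_0$ features. Let the utility be negative mean cross-entropy on at least $d_0$ evaluation points. For every checkpoint, all labels, and Lebesgue-almost every choice of evaluation features, $\rho=(C-1)d_0$. Moreover,*

- *$R_{\rm end}(\varepsilon)=\Theta(\varepsilon^3)$;*
- *$R_p(\varepsilon)=\Theta(\varepsilon^3)$ for $1\le p<\rho-\lfloor\rho/(n-2)\rfloor$;*
- *$R_p(\varepsilon)=0$ for $p\ge\rho-\lfloor\rho/n\rfloor$.*

With eight clients, the error stays cubic for every length below $5\rho/6$. Length $\lceil7\rho/8\rceil$ already suffices to reveal every update, up to shifts that leave all predictions unchanged. With equal update bounds, one report gives a certified radius six times smaller than that of the midpoint.

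## 7 Conclusion

For every smooth utility with nonzero third derivative, local reports incur cubic error until their length approaches the effective dimension. Below that length, one well-chosen report achieves the optimal order in both $\varepsilon$ and $n$. The endpoint policy misses it by a factor of order $n$ under the nondegeneracy conditions of Sec. 5.3.

**Limitations.** The lower bounds concern one round of deterministic, continuous reports, and they do not cover interactive protocols. Unlike those of [A26, Thm. 8], our indistinguishable profiles may vary with $\varepsilon$ and need not induce positive games. For $n<\rho+3$, the two thresholds in Thm. 7 can differ. We report no experiments.

## A Proofs of the identification results

### A.1 Exchanging two clients

*Proof of Lemma 2.* Take the profile $(x,x',y,-y,0,\dots,0)$, so that $Z=x+x'$. Clients 1 and 2 both report $(F(x),F(Z)-F(x))$. Exchanging their updates therefore gives a compatible profile, and it exchanges $\phi_1$ and $\phi_2$.

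Deleting clients with zero updates does not change the other Shapley values. In a four-client game,

$$\phi_1-\phi_2=\sum_{S\subseteq\{3,4\}}\frac{|S|!\,(2-|S|)!}{6}\big(v(S\cup\{1\})-v(S\cup\{2\})\big).$$

The terms for $S=\varnothing$ and $S=\{3,4\}$ vanish, and the other two have weight $1/6$. Apply (1). □

### A.2 Analytic utilities

*Proof of Theorem 3.* **Sufficiency.** If $F$ has degree at most two, the game is 2-additive and $\phi=\Psi$. Otherwise put $x_i=w[z_i]$ and $X=w[Z]$, and take $\varepsilon$ small. If $f$ is strictly monotone, then $s_i$ determines $x_i$, and hence the observation determines the game.

If $f$ is even and nonconstant, analyticity makes it strictly monotone in $|t|$ near $0$. The observation then determines $x_i^2$ and $(X-x_i)^2$. For $X\ne0$ these give $x_i$. For $X=0$ we have $v(S)=v(N\setminus S)$. Reversing an ordering of the clients then negates every marginal contribution, so $\phi=0$.

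**Necessity.** Suppose $R_{\rm end}(\varepsilon)=0$ and $F$ is not of degree at most two. We may decrease $\varepsilon$. Expanding Lemma 2 in powers of $y$ gives, for $x,x'$ in the interior $B$ of $B_\varepsilon$,

$$F(x)=F(x')\ \Longrightarrow\ D^{2l}F(x)=D^{2l}F(x')\quad\text{for all }l\ge0.\tag{4}$$

By analyticity, $DF$ and $D^3F$ are both nonzero on some nonempty open set $\Omega\subseteq B$. Let $x\in\Omega$ and $u\in\ker DF(x)$. Then $u$ is tangent to a curve in the level set through $x$. Differentiating (4) along this curve gives

$$D^3F(x)[u,\cdot,\cdot]=0,\qquad D^5F(x)[u,\cdot,\cdot,\cdot,\cdot]=0.$$

The first identity and symmetry imply $D^3F=\beta\,(DF)^{\otimes3}$ on $\Omega$, with $\beta$ smooth and nowhere zero. For any vector $e$, the second identity then gives

$$0=\frac{d^2}{dt^2}\Big|_{t=0}D^3F(x+te)[u,u,e]=2\beta(x)\,\big(D^2F(x)[u,e]\big)^2\,DF(x)[e].$$

Thus $D^2F(x)[u,e]=0$ for all $e\notin\ker DF(x)$, and by linearity for all $e$. Every directional derivative of $DF$ is therefore parallel to $DF$. Hence $DF$ is proportional to a fixed form $w\neq0$ on an open set. For $u\in\ker w$, the analytic function $DF(\cdot)[u]$ vanishes there, and so on all of $B$. This gives $F=f(w[\cdot])$ on $B$.

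Let $j$ be the order of vanishing of $f$ at $0$. If $j$ is odd, $f$ is strictly monotone near $0$. If $j$ is even, write $f=\pm\psi^j$, where $\psi$ is an analytic local diffeomorphism fixing $0$. The map $\sigma(t)=\psi^{-1}(-\psi(t))$ satisfies $f\circ\sigma=f$, $\sigma(0)=0$ and $\sigma'(0)=-1$. By (4), $f^{(2l)}\circ\sigma=f^{(2l)}$. Differentiating at $0$ gives $f^{(2l+1)}(0)=0$ for every $l$, so $f$ is even. □

### A.3 Positive games

Given weights on the subsets of a finite set, their *incidence vector* lists the total weight of the subsets containing each element.

**Lemma 11.** *Let $0\le a\le b$ be integers and $H\ge0$. A vector $x$ is the incidence vector of nonnegative weights of total $H$ on sets of size in $[a,b]$ if and only if $0\le x_j\le H$ for all $j$ and $aH\le\sum_jx_j\le bH$.*

*Proof.* Necessity and the case $H=0$ are immediate. Scale to $H=1$. It suffices to show that the vertices of the stated polytope are zero-one vectors. A point with two fractional coordinates can be moved both ways while keeping its sum. A point with exactly one has a noninteger sum, so the sum constraints are slack and that coordinate can be moved both ways. Neither kind of point is a vertex. □

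*Proof of Theorem 4.* The observation says exactly that the singleton dividends are the $s_j$, and that the other dividends have total $J$ and incidence vector $r$. Lemma 11 with sizes in $[2,k]$ gives the feasibility criterion. Applying it to each size $h$ separately, with total $H_h$ and incidence vector $(t_{jh})_j$, gives (a).

For (b), the case $r_i=0$ is clear, so let $r_i>0$. Let $y_j$ be the total dividend of coalitions containing both $i$ and $j$. Split the non-singleton coalitions into two families.

- Those containing $i$ have total $r_i$. After deleting $i$, they have sizes in $[1,k-1]$ and incidence vector $y$.
- Those omitting $i$ have total $J-r_i$, sizes in $[2,k]$, and incidence vector $(r_j-y_j)_{j\ne i}$.

Given $y$, the two families can be chosen independently. By Lemma 11, $y$ is attainable exactly when $\ell_j\le y_j\le u_j$ for all $j$ and $Y=\sum_jy_j$ lies in $[Y^-,Y^+]$. In particular $\tau$ exists and $y^*$ is attainable. Below, sums over $S$ run over the first family.

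**Lower endpoint.** The function $\chi$ is convex and decreasing, so Jensen's inequality gives

$$\phi_i-s_i=\sum_Sd_v(S)\chi(|S|-1)\ge r_i\chi(Y/r_i)\ge r_i\chi(Y^+/r_i).$$

Choose an attainable $y$ with sum $Y^+$. Lemma 11 realizes it using only the sizes $\lfloor Y^+/r_i\rfloor$ and $\lceil Y^+/r_i\rceil$. Since $\chi$ is affine between these sizes, equality holds.

**Upper endpoint.** We first claim that every attainable $y$ satisfies $\sum_j(y_j-t)_+\ge\sum_j(y_j^*-t)_+$ for all real $t$. For $t\ge\tau$, this follows from $(y_j^*-t)_+\le(\ell_j-t)_+$. For $t<\tau$, we have $\min\{y_j^*,t\}=\min\{u_j,t\}$, and so

$$\sum_j(y_j-t)_+=Y-\sum_j\min\{y_j,t\}\ge Y^--\sum_j\min\{u_j,t\}=\sum_j(y_j^*-t)_+.$$

The sum of the $h$ largest entries of $y$ equals $\min_t\big(ht+\sum_j(y_j-t)_+\big)$. It is therefore at least the corresponding sum for $y^*$.

Now define the concave function $G_v(h)=\sum_Sd_v(S)\min\{|S|-1,h\}$. It satisfies $G_v(1)=r_i$ and $G_v(k-1)=Y$. For integer $h$, it is at least the sum of any $h$ entries of $y$. Hence $G_v\ge G$. Since $1/|S|=1-\sum_{h<|S|}1/(h(h+1))$,

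$$\phi_i=m_i-\sum_{h=1}^{k-1}\frac{G_v(h)-G_v(h-1)}{h(h+1)}.$$

Here $G_v(0)=G(0)=0$, and each $G_v(h)$ with $h\ge1$ has a negative coefficient. This proves the upper bound.

To attain it, note that $\min\{r_ih,Y^-\}$ is concave and meets all constraints defining $G$. So $G(1)=r_i$, $G(k-1)=Y^-$ and $G\le Y^-$. The increments $\omega_h=G(h)-G(h-1)$ are therefore nonincreasing and nonnegative. Pad them with zeros to length $n-1$. They sum to $Y^-$, and their partial sums dominate the sums of the largest entries of $y^*$. By Rado's majorization theorem (Marshall et al., 2011), these two facts make $y^*$ a convex combination of permutations of $\omega$.

For each such permutation, order the other clients accordingly. For $h=1,\dots,k-1$, give dividend $\omega_h-\omega_{h+1}$ to the coalition of $i$ and the first $h$ of them, with $\omega_k=0$. The convex combination of these assignments has total $r_i$, incidence vector $y^*$, and $G_v=G$ at the integers. Completing it with the second family attains the bound. Convexity gives all intermediate values. □

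## B Proofs of the approximation results

### B.1 The expansions

Both $\phi_i$ and $\Psi_i$ are fixed linear combinations of values of $F$ on $B_{n\varepsilon}$. Replacing $F$ by its cubic Taylor polynomial changes them by $o(\varepsilon^3)$, uniformly over profiles. For that polynomial, the only nonzero dividends are

$$d_v(\{i\})=g[z_i]+\tfrac12A[z_i,z_i]+\tfrac16T[z_i,z_i,z_i],$$

$$d_v(\{i,j\})=A[z_i,z_j]+\tfrac12T[z_i,z_j,z_i+z_j],\qquad d_v(\{i,j,k\})=T[z_i,z_j,z_k].$$

Shapley weights these by $1,\frac12,\frac13$ and the midpoint by $1,\frac12,\frac12$, which gives (2). To obtain (3), substitute

$$2\sum_{j<k;\ j,k\ne i}T[z_i,z_j,z_k]=T[z_i,Z-z_i,Z-z_i]-\sum_{j\ne i}T[z_i,z_j,z_j]$$

into the dividend formula for $\phi_i$ and collect terms. Both expansions are exact for cubic polynomials.

### B.2 Upper bounds

*Proof of Theorem 5.* Let $f(x)=F(x+z_i)-F(x)$. At every point $x=\sum_{j\ne i}t_jz_j$ with $t_j\in[0,1]$, we have $|D^2f(x)[u,u]|\le La_i\|u\|^2$. Owen's (1972) formula states that

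$$\phi_i=\int_0^1\mathbb E\,f\Big(\sum_{j\ne i}\xi_jz_j\Big)\,dt,$$

where the $\xi_j$ are independent Bernoulli variables of mean $t$. Replace the $\xi_j$ by $t$ one at a time. In step $j$, expand $f$ in the increment $(\xi_j-t)z_j$. The linear term has mean zero by independence. The remainder has mean at most $\frac12La_ia_j^2\,t(1-t)$ in absolute value. After the last step the integral equals $\Pi_i$. Sum over $j$ and use $\int_0^1t(1-t)\,dt=1/6$. □

*Proof of Proposition 6.* All evaluation points lie in $B_{n\varepsilon}$, so we may again replace $F$ by its cubic Taylor polynomial. Then

$$O(x)=g[x]+\tfrac12A[x,Z]+\tfrac18T[x,Z,Z]+\tfrac16T[x,x,x],$$

and substitution gives

$$\Gamma_i=g[z_i]+\tfrac12A[z_i,Z]+\tfrac16T[z_i,Z,Z]-\tfrac1{12}T[z_i,z_i,Z]+\tfrac1{18}T[z_i,z_i,z_i].$$

By (3), $\phi_i-\Gamma_i=\frac1{12}\sum_{j\ne i}T[z_i,z_j,z_j]+\frac1{36}T[z_i,z_i,z_i]$, which gives the bound. □

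### B.3 The main theorem

We use the Borsuk–Ulam theorem in the following form. If $E$ is a finite-dimensional normed space and $\dim E>l$, then every continuous map from the unit sphere of $E$ to $\mathbb R^l$ takes the same value at some pair $\pm\delta$.

*Proof of Theorem 7(a).* The upper bound follows from Theorem 5 and continuity of $D^3F$. The hypothesis gives $\rho-p>\rho/(n-2)$, so $q\le n-2$. Also $q(\rho-p)>\rho$, that is,

$$(q-1)\rho>qp.\tag{5}$$

**Step 1: choose a subspace.** Let $W_0$ be a complement of $K$. We define a subspace $W$ of dimension $\rho$, a linear form $\lambda$, and a vector $b$.

- If $\rho=\rho_0$, take $W=W_0$, $\lambda=0$ and $b=0$.
- If $g[u_0]\ne0$ for some $u_0\in K$, take $W=W_0\oplus\mathbb Ru_0$, $\lambda=g$ and $b=0$.
- Otherwise $g=0$, and $A[u_0,b]\ne0$ for some $u_0\in K$ and unit vector $b$. Take $W=W_0\oplus\mathbb Ru_0$ and $\lambda=A[\cdot,b]$.

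In each case $\max\{|u|_T,|\lambda[u]|\}$ is a norm on $W$. It is therefore at least $\gamma\|u\|$ on $W$, for some $\gamma>0$ depending only on $F$ and the norm.

**Step 2: hide a change among $q$ clients.** Fix any policy of length $p$, with risk $R$. Put $\eta=\varepsilon/2$ and $Z=n\eta b$. The space

$$E=\Big\{\delta\in W^q:\sum_j\delta_j=0\Big\},\qquad\|\delta\|=\max_j\|\delta_j\|,$$

has dimension $(q-1)\rho$. The map $\delta\mapsto\big(M_j(\eta(b+\delta_j);Z)\big)_{j\le q}$ is continuous from its unit sphere to $\mathbb R^{qp}$. By (5), it agrees at some pair $\pm\delta$. Fix $i\le q$ with $\|\delta_i\|=1$.

**Step 3: place the other clients.** Let $\mu=\lfloor(n-q)/2\rfloor\ge1$. For $\|y\|\le1$, define profiles $z^+(y)$ and $z^-(y)$ as follows. Client $j\le q$ holds $\eta(b\pm\delta_j)$. In both profiles, $\mu$ further clients hold $\eta(b+y)$, another $\mu$ hold $\eta(b-y)$, and any remaining client holds $\eta b$.

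All these profiles lie in $B_\varepsilon^n$ and have aggregate $Z$. The first $q$ reports do not depend on $y$, so $z^+(y)$ and $z^-(y)$ are compatible for every $y$. By (1), the difference $\Delta(y)=\phi_i(z^+(y))-\phi_i(z^-(y))$ satisfies $|\Delta(y)|\le2R$.

Among the explicit terms of (3), only the last sum depends on $y$. It does so through $\frac16\mu\eta^2T[z_i,y,y]$. Consequently

$$\Delta(y)-\Delta(0)=\tfrac13\mu\eta^3\,T[\delta_i,y,y]+o(\varepsilon^3),\tag{6}$$

$$\Delta(0)=2\eta\,g[\delta_i]+n\eta^2A[\delta_i,b]+O(\varepsilon^3).\tag{7}$$

The remainders are uniform in $\delta$ and $y$, and hence over all policies.

**Step 4: conclude.** If $|\delta_i|_T\ge\gamma$, maximizing the absolute value of (6) over $y$ gives $R\ge\mu\gamma\varepsilon^3/96-o(\varepsilon^3)$.

Otherwise $|\lambda[\delta_i]|\ge\gamma$, so we are in the second or third case of Step 1. There $b=0$ or $g=0$, respectively. Then (7) gives $2R\ge2\eta\gamma-O(\varepsilon^3)$ or $2R\ge n\eta^2\gamma-O(\varepsilon^3)$. Both bounds eventually exceed any fixed multiple of $\varepsilon^3$. The claim follows with $c=\gamma/100$. □

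*Proof of Theorem 7(b).* Let $P:\mathbb R^d\to\mathbb R^{\rho_0}$ be linear with kernel $K$, and put $\lambda_Z=g+\frac12A[\cdot,Z]$. The tensor $T$ factors through $P$ in each argument. So, given $Z$, the explicit terms of (3) depend only on the values $Pz_j$ and $\lambda_Z[z_j]$. We choose a linear map $\Lambda_Z:\mathbb R^d\to\mathbb R^\rho$ whose values on the updates determine Shapley up to $o(\varepsilon^3)$.

- If $\rho=\rho_0+1$, take $\Lambda_Z=(P,\lambda_Z)$.
- If $\rho=\rho_0$ and $g=0$, then $\lambda_Z$ vanishes on $K$. Take $\Lambda_Z=P$.
- If $\rho=\rho_0$ and $g\ne0$, then $g$ vanishes on $K$, so we may choose $P=(g,P')$. Take $\Lambda_Z=(\lambda_Z,P')$.

In the first two cases, $\Lambda_Z$ determines the explicit terms exactly. In the third, $\Lambda_Zz_j=\Lambda_Zz_j'$ implies $g[z_j-z_j']=-\frac12A[z_j-z_j',Z]=O(\varepsilon^2)$. Hence $P(z_j-z_j')=O(\varepsilon^2)$, and the explicit terms differ by $O(\varepsilon^4)$.

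Finally, assign disjoint blocks of $\lfloor\rho/n\rfloor$ coordinates to the clients. Client $j$ reports $\Lambda_Zz_j$ with its own block omitted. The scorer recovers that block from $\Lambda_ZZ$ and the other reports. By (1), the risk is $o(\varepsilon^3)$. □

*Proof of Proposition 8.* Identify any plane containing $e_1$ isometrically with $\mathbb C$, sending $e_1$ to $1$. On this plane $F(x)=\frac L6\operatorname{Re}x^3$, so $T[x,x',x'']=L\operatorname{Re}(xx'x'')$. Every unit vector $u$ lies in such a plane. Hence $|T[u,u,u]|\le L$, and $T[u,y,y]$ takes both values $\pm L$ on unit vectors $y$. In particular $K=\{0\}$. A symmetric multilinear form on a Euclidean space attains its norm on the diagonal (Banach, 1938), so $\|T\|=L$. Theorem 5 now gives the upper bound.

For the lower bound, repeat Steps 2 and 3 with $b=0$ and $\eta=\varepsilon$. Since (3) is exact and $Z=0$,

$$\Delta(y)=\frac{\varepsilon^3}6\Big(\sum_{j\le q}T[\delta_i,\delta_j,\delta_j]+2\mu\,T[\delta_i,y,y]\Big).$$

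Choose $y$ so that $T[\delta_i,y,y]=\pm L$ agrees in sign with the first sum. Then $R\ge\mu L\varepsilon^3/6$, and $2\mu\ge n-q-1$. □

### B.4 The endpoint risk

*Proof of Theorem 9(a).* By (2), the risk is always $O(\varepsilon^3)$, and it is $o(\varepsilon^3)$ if $T=0$. In the other exceptional cases, $F(x)=\alpha\,w[x]^l+o(\|x\|^l)$ with $\alpha\ne0$ and $l\in\{1,3\}$. Since $l$ is odd, equal standalone gains force $w[z_j-z_j']=o(\varepsilon)$. The tensor $T$ depends only on $w$, so (1) and (2) give risk $o(\varepsilon^3)$.

Now let $F$ be non-exceptional. Expanding Lemma 2 to third order and maximizing over $y$ gives

$$R_{\rm end}(\varepsilon)\ge\tfrac1{12}\varepsilon^2|x-x'|_T-o(\varepsilon^3)$$

whenever $x,x'\in B_\varepsilon$ have equal utility. It suffices to find such a pair with $|x-x'|_T$ of order $\varepsilon$.

If $\rho_0\ge2$, take a plane meeting $K$ only at $0$. The odd function $F(x)-F(-x)$ has a zero on the curve $\|x\|=\varepsilon$ in this plane. Take $x'=-x$.

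If $\rho_0=1$, then $T$ is a nonzero multiple of some $w^{\otimes3}$, and $|u|_T$ is proportional to $|w[u]|$. Two cases remain.

- *$g$ is nonzero and not parallel to $w$.* Choose $u$ with $\|u\|=\frac12$ and $g[u]=0\ne w[u]$, and choose $e$ with $g[e]=1$. Fix $t_0>0$ so that $\|u+te\|\le1$ and $|w[u+te]|\ge|w[u]|/2$ for $|t|\le t_0$. For small $\varepsilon$, the values $F(\varepsilon(u\pm t_0e))$ have opposite signs. Let $x$ be a zero of $F$ between these points, and let $x'=0$.
- *$g=0$ and $A\ne0$.* Choose $u$ with $\|u\|=\frac12$, $A[u,u]\ne0$ and $w[u]\ne0$. We have $F(0)=0$ and $F(-2\varepsilon u)/F(\varepsilon u)\to4$. So for small $\varepsilon$, some $t\in[0,2]$ satisfies $F(-t\varepsilon u)=F(\varepsilon u)$. Take $x=\varepsilon u$ and $x'=-t\varepsilon u$. □

*Proof of Theorem 9(b).* **Lower bound.** We may assume $\kappa>0$. Take $u_0\ne0$ and $y_0$ in the open unit ball with $g[u_0]=A[u_0,y_0]=0$. Consider profiles $(\varepsilon u,-\varepsilon u,\varepsilon y,\dots,\varepsilon y)$. Locally uniformly in $(u,y)$,

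$$\Phi_\varepsilon(u,y):=\Big(\frac{s_1-s_2}{2\varepsilon},\ \frac{(m_1-s_1)-(m_2-s_2)}{2(n-2)\varepsilon^2}\Big)\ \longrightarrow\ \big(g[u],A[u,y]\big).$$

Choose $e,e'$ with $g[e]=A[u_0,e']=1$. On the plane of points $(u_0+te,\,y_0+t'e')$, the limit map vanishes at $t=t'=0$ and has Jacobian determinant one there. By stability of the Brouwer degree, $\Phi_\varepsilon$ has zeros converging to $(u_0,y_0)$.

At such a zero, clients 1 and 2 have identical reports, so exchanging them gives a compatible profile. By (2),

$$\phi_1-\phi_2=-\frac{\varepsilon^3}3\binom{n-2}2T[u_0,y_0,y_0]+o(\varepsilon^3).$$

Apply (1), and let $|T[u_0,y_0,y_0]|$ approach $\kappa$.

**Upper bound.** Let $z,z'$ be compatible. Put $u=(z_i-z_i')/(2\varepsilon)$ and $y=Z/(n\varepsilon)$, both in the unit ball. We have $s_i=g[z_i]+O(\varepsilon^2)$ and $m_i-s_i=A[z_i,Z-z_i]+O(\varepsilon^3)$. Equality of the reports therefore gives

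$$g[u]=O(\varepsilon),\qquad|A[u,y]|\le\|A\|/n+O(\varepsilon).$$

Twice the sum in (2) differs from $T[z_i,Z,Z]$ by $3n-2$ terms, each at most $\|T\|\varepsilon^3$ in absolute value. Hence

$$\tfrac12|\phi_i(z)-\phi_i(z')|\le\frac{\varepsilon^3}{12}\big(n^2|T[u,y,y]|+3n\|T\|\big)+o(\varepsilon^3).$$

Define $\kappa_n$ like $\kappa$, with the constraint $A[u,y]=0$ relaxed to $|A[u,y]|\le\|A\|/n$. By compactness, $\limsup_{\varepsilon\to0}R_{\rm end}/\varepsilon^3\le(n^2\kappa_n+3n\|T\|)/12$, and $\kappa_n\to\kappa$. Take $\alpha_n=\kappa_n-\kappa+3\|T\|/n$. □

### B.5 The effective dimension of logistic regression

*Proof of Corollary 10.* Parameters are $C\times d_0$ matrices. The utility is invariant under the $d_0$-dimensional space $K_0$ of matrices with equal rows, so $K_0\subseteq K$. Up to a nonzero factor,

$$T[U,U',U'']=\sum_s\mathbb E_s\big[\overline{Ux_s}\cdot\overline{U'x_s}\cdot\overline{U''x_s}\big].$$

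Here $x_s$ are the evaluation features, $\mathbb E_s$ averages over classes under the checkpoint's softmax distribution at $x_s$, and a bar subtracts the $\mathbb E_s$-mean.

We have $K=K_0$ exactly when some minor of order $(C-1)d_0$ of the map $U\mapsto T[U,\cdot,\cdot]$ is nonzero. These minors are analytic in the features. So $K=K_0$ holds almost everywhere once it holds for one choice.

Let $x_1,\dots,x_{d_0}$ be the standard basis and let the other features be zero. Suppose $U\in K$, and let $a$ be its $s$-th column. Then $\mathbb E_s[\bar a\,\bar b\,\bar c]=0$ for all vectors $b,c$. The softmax distribution has full support, so $\bar a\,\bar b$ is constant across classes for every $b$. Choose $\bar b$ nonzero on exactly two prescribed classes. A third class forces the constant to be zero, so $\bar a$ vanishes on those two. Thus $\bar a=0$ and $U\in K_0$.

When $K=K_0$, invariance gives $g[u]=0$ and $A[u,\cdot]=0$ for all $u\in K$. Hence $\rho=\rho_0=(C-1)d_0\ge2$. Theorems 9(a) and 7(a) give the first two claims. For the third, use the policy of Theorem 7(b) with $\Lambda_Z=P$. It recovers every update modulo $K_0$, and therefore the whole game. □
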